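# A universal concentration inequality for self-normalized martingales driven by linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the martingale obtained by regressing an independent noise on $p$ time-invariant linear filters of its past. We prove that its squared self-normalized length is at most $Cp\log(p/\delta)$ with probability $1-\delta$, once the sample size exceeds $Cp\log^5(p/\delta)$. The filters are arbitrary, and no determinant or regularization appears. The noise may be discrete, non-symmetric and heavy-tailed, provided its variance is finite. The order of the bound is optimal for small $\delta$. We give applications to autoregressive processes with arbitrary roots, to prediction in misspecified models and to confidence regions.

## 1. Introduction

Let $(\varepsilon_t)_{t\ge0}$ be independent real random variables such that, for some $\sigma>0$ and $0<\kappa\le1$,
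$$\mathbb E[\varepsilon_t]=0,\qquad \mathbb E[\varepsilon_t^2]\le\sigma^2,\qquad \mathbb E[|\varepsilon_t|]\ge\kappa\sigma. \tag{1.1}$$
Every centered i.i.d. sequence with finite positive variance satisfies (1.1). Given arbitrary nonrandom vectors $\psi_0,\psi_1,\ldots$ in $\mathbb R^p$, put
$$X_t=\sum_{j=0}^t\psi_j\varepsilon_{t-j},\qquad M_n=\sum_{t=1}^nX_{t-1}\varepsilon_t,\qquad G_n=\sum_{t=1}^nX_{t-1}X_{t-1}^T. \tag{1.2}$$
The martingale $(M_n)$ has total and predictable quadratic variations
$$[M]_n=\sum_{t=1}^n\varepsilon_t^2X_{t-1}X_{t-1}^T,\qquad \langle M\rangle_n=\sum_{t=1}^n\mathbb E[\varepsilon_t^2]X_{t-1}X_{t-1}^T.$$

For any square integrable real martingale starting at zero, Bercu and Touati [3] proved that for all $x,y>0$,
$$\mathbb P\bigl(|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y\bigr)\le2\exp\Bigl(-\frac{x^2}{2y}\Bigr). \tag{1.3}$$
Better weights were found by Delyon [7] and by Bercu and Touati [4]. A notable application is a deviation bound for least squares in first-order autoregression which does not involve the unknown parameter. It is proved in [3] for Gaussian noise and in [4] for two-point noise. Both proofs rest on the Laplace transform of the scalar $\langle M\rangle_n$.

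In dimension $p$, the standard tool is the method of mixtures [1], [8], [18]. For sub-Gaussian noise and a fixed positive definite matrix $V$, it gives with probability at least $1-\delta$
$$M_n^T(G_n+V)^{-1}M_n\le\sigma^2\log\det(I+V^{-1}G_n)+2\sigma^2\log(1/\delta). \tag{1.4}$$
For $V=I$, the log-determinant is of order $\log n$ for a non-explosive autoregression and of order $n$ for an explosive one. Adapting $V$ to the dynamics gives better results. Simchowitz et al. [16] obtain the order $p\log(p/\delta)$ for stable systems after a time which depends on the system, and keep a log-determinant for unit roots. Sarkar and Rakhlin [15] allow explosive roots for sub-Gaussian noise with bounded density, with powers of $\log n$ and constants depending on the Jordan form. See also [9], the survey [17], and the asymptotic theory of Lai and Wei [10]. For general predictable regressors, Chen, Qian, Rakhlin and Zhivotovskiy [5] have shown that no nontrivial scale-invariant bound exists when $p\ge2$.

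We shall prove that time invariance alone removes the determinant. For every sequence $(\psi_j)$, with probability at least $1-\delta$,
$$(v^TM_n)^2\le Cp\log(p/\delta)\;v^T\bigl([M]_n+\langle M\rangle_n\bigr)v\qquad\text{for all }v\in\mathbb R^p,$$
where $C$ depends only on $\kappa$ and $n\ge Cp\log^5(p/\delta)$.

The difficulty is that $G_n$ can be far smaller than its mean in a random direction. This happens when a combination of the filters behaves as if it had poles at zeros of $\sum\varepsilon_tz^t$. We count these directions by means of Hankel operators and then apply (1.3) to each of them.

Section 2 states the results and Section 3 gives three statistical applications. The proofs of the theorems occupy the two appendices.

## 2. Main results

With the convention $0/0=0$, denote
$$R_n=\sup_{v\in\mathbb R^p}\frac{(v^TM_n)^2}{v^T([M]_n+\langle M\rangle_n)v},\qquad Q_n=\sup_{v\in\mathbb R^p}\frac{(v^TM_n)^2}{v^TG_nv}.$$
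Throughout, $0<\delta\le1/2$.

**Theorem 2.1.** *Assume (1.1). There is a constant $C$, depending only on $\kappa$, such that for every $p\ge1$, every sequence $(\psi_j)$ in $\mathbb R^p$ and every $n\ge Cp\log^5(p/\delta)$,*
$$\mathbb P\bigl(R_n>Cp\log(p/\delta)\bigr)\le\delta. \tag{2.1}$$

**Remark 2.1.** The Cauchy–Schwarz inequality gives $R_n\le n$. Hence $\mathbb P(R_n>Cp\log^5(p/\delta))\le\delta$ for all $n\ge1$, after enlarging $C$. We have not tried to optimize $C$ or the exponent $5$.

**Remark 2.2.** It is essential that a single noise drives all the filters. Suppose instead that $X_t=\theta X_{t-1}+\varepsilon_t$, with $\theta>1$ and standard Gaussian noise in $\mathbb R^2$. For $v$ orthogonal to $\lim\theta^{-t}X_t$, we have $v^TX_{t-1}=-\sum_{j\ge0}\theta^{-j-1}v^T\varepsilon_{t+j}$, and the analogue of $R_n$ is of order $n$. This is the inconsistency described in [12] and [15].

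For light tails, the total quadratic variation can be left out.

**Theorem 2.2.** *In the setting of Theorem 2.1, assume also that $\mathbb E[\exp(\lambda\varepsilon_t)]\le\exp(\lambda^2\sigma^2/2)$ for all $t$ and all real $\lambda$. Then*
$$\mathbb P\bigl(Q_n>C\sigma^2p\log(p/\delta)\bigr)\le\delta. \tag{2.2}$$

One might expect the chi-square order $p+\log(1/\delta)$. Our last result rules this out for every noise distribution.

**Theorem 2.3.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $(\varepsilon_t)$ be i.i.d. and centered, with finite positive variance, and let $p\ge1$ and $\delta\le\delta_0$. For all large $n$, there is a sequence $(\psi_j)$ such that*
$$\mathbb P\bigl(R_n\ge cp\log(1/\delta)\bigr)>\delta.$$

Thus (2.1) has the optimal order whenever $\delta\le\min(\delta_0,1/p)$.

## 3. Statistical applications

### 3.1. Autoregressive process

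Let $Y_t=0$ for $t<0$ and
$$Y_t=\theta_1Y_{t-1}+\cdots+\theta_pY_{t-p}+\varepsilon_t\qquad(t\ge0).$$
Then $X_t=(Y_t,\ldots,Y_{t-p+1})^T$ has the form (1.2), and the least-squares estimator satisfies $\widehat\theta_n-\theta=G_n^{-1}M_n$.

**Corollary 3.1.** *Let the noise be as in Theorem 2.2. For every $\theta\in\mathbb R^p$ and $n\ge Cp\log^5(p/\delta)$, with probability at least $1-2\delta$, the matrix $G_n$ is invertible and*
$$\|\widehat\theta_n-\theta\|_2\le C(1+\|\theta\|_1)\sqrt{\frac{p\log(p/\delta)}n}.$$

**Remark 3.1.** Stable, unit and explosive roots may occur together, with any multiplicities. Every bounded centered nondegenerate i.i.d. noise is allowed, including the two-point noise of [4].

*Proof.* Take $\sigma=1$. For $v\in\mathbb R^p$, let $q(z)=\sum v_{j+1}z^j$. Filtering $(v^TX_t)$ by $1-\sum\theta_jz^j$ produces the coefficients of $q(z)\sum\varepsilon_tz^t$. By Young's inequality and Parseval's identity,
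$$(1+\|\theta\|_1)^2\,v^TG_nv\ge\Bigl\|q\sum_{t<n}\varepsilon_tz^t\Bigr\|_2^2-\Bigl\|q\sum_{n-p\le t<n}\varepsilon_tz^t\Bigr\|_2^2=\frac1{2\pi}\int_0^{2\pi}|q(e^{i\omega})|^2F(\omega)\,d\omega.$$
Here $F(\omega)=\sum\varepsilon_s\varepsilon_t\cos((s-t)\omega)$, summed over $s,t<n$ with $|s-t|<p$ and $\min(s,t)<n-p$. Its mean does not depend on $\omega$ and is at least $\kappa^2(n-p)$. Its matrix has operator norm at most $2p$ and squared Hilbert–Schmidt norm at most $2np$. The Hanson–Wright inequality [14] therefore gives
$$\mathbb P\bigl(|F(\omega)-\mathbb EF|>\kappa^2n/8\bigr)\le2e^{-cn/p}.$$
By Bernstein's inequality for trigonometric polynomials, the supremum of $|F-\mathbb EF|$ is at most twice its maximum over $8p$ equally spaced points. Hence $F\ge\kappa^2n/2$ everywhere with probability at least $1-\delta$. We conclude from $\|\widehat\theta_n-\theta\|_2^2\le Q_n/\lambda_{\min}(G_n)$ and (2.2). ∎

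### 3.2. Prediction of a linear process

Let $Y_t=m_t+\varepsilon_t$, where $m_t=\sum_{j=1}^t\alpha_j\varepsilon_{t-j}$ and the real numbers $\alpha_j$ are arbitrary. This covers fractional integration of any order and explosive processes of infinite order. Choose any linear summaries of the past,
$$X_t=\sum_{j=0}^t\beta_jY_{t-j},\qquad\beta_j\in\mathbb R^p, \tag{3.1}$$
such as lags, moving averages or fractional differences. Let $\widehat m_1,\ldots,\widehat m_n$ be the fitted values in the least-squares regression of $Y_t$ on $X_{t-1}$.

**Corollary 3.2.** *Let the noise be as in Theorem 2.2 and $n\ge Cp\log^5(p/\delta)$. With probability at least $1-\delta$,*
$$\sum_{t=1}^n(\widehat m_t-m_t)^2\le\min_{v\in\mathbb R^p}\sum_{t=1}^n(v^TX_{t-1}-m_t)^2+C\sigma^2p\log(p/\delta).$$

*Proof.* The process (3.1) has the form (1.2). By Pythagoras' theorem, the left-hand side equals the minimum plus $Q_n$. ∎

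### 3.3. Confidence regions under heavy tails

Suppose that $Y_0=\varepsilon_0$ and $Y_t=\theta^TX_{t-1}+\varepsilon_t$, with $X_t$ given by (3.1). Put $\varepsilon_t(\vartheta)=Y_t-\vartheta^TX_{t-1}$. Let $\mathcal C_n$ be the set of $\vartheta$ such that, for all $v$,
$$\Bigl(\sum_{t=1}^nv^TX_{t-1}\varepsilon_t(\vartheta)\Bigr)^2\le Cp\log(p/\delta)\sum_{t=1}^n(v^TX_{t-1})^2\bigl(\varepsilon_t(\vartheta)^2+\sigma^2\bigr).$$

**Corollary 3.3.** *Under (1.1) alone, $\mathbb P(\theta\in\mathcal C_n)\ge1-\delta$ for every $\theta\in\mathbb R^p$ and $n\ge Cp\log^5(p/\delta)$.*

*Proof.* Solving the recursion in power series shows that $(X_t)$ has the form (1.2). Apply (2.1), noting that $\langle M\rangle_n\le\sigma^2G_n$. ∎

## Appendix A. Two key lemmas

From now on $\sigma=1$. The constants $c,C$ depend only on $\kappa$ and may change from line to line. Numbered constants are fixed.

We balance a small-ball estimate against a covering estimate, as is done for the invertibility of random matrices [13]. The first lemma is the small-ball estimate.

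**Lemma A.1.** *Let $(a_t)_{t\ge0}$ be a square summable sequence in $\mathbb C^d$. Put $\Sigma_t=I+\sum_{s\ge t}a_sa_s^*$ and $\gamma_t=\log\det\Sigma_t-\log\det\Sigma_{t+1}$. With $c_0=\kappa^4/1024$,*
$$\mathbb P\Bigl(\Bigl\|\sum_ta_t\varepsilon_t\Bigr\|_2\le2\Bigr)\le2\exp\Bigl(-c_0\sum_t\min(1,\gamma_t)\Bigr).$$

*Proof.* Let $\zeta_t=\varepsilon_t-\varepsilon_t'$, where $(\varepsilon_t')$ is an independent copy. The square of the probability is at most $\mathbb P(\|\sum a_t\zeta_t\|_2\le4)$. Put $\rho=4/\kappa$, $\alpha=1/(4\rho^2)$ and $\bar\zeta_t=\zeta_t\mathbf 1_{|\zeta_t|\le\rho}$. Since $\mathbb E|\zeta_t|\ge\kappa$ and $\mathbb E\zeta_t^2\le2$, we have $\mathbb E|\bar\zeta_t|\ge\kappa/2$.

Fix $N$. Condition on all the $|\zeta_t|$, and on those $\zeta_t$ for which $t\ge N$ or $|\zeta_t|>\rho$. Then $\sum a_t\zeta_t=Z_N$, where $Z_t=Z_0+\sum_{s<t}a_s\bar\zeta_s$, the vector $Z_0$ is fixed, and the remaining signs are independent and uniform.

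Let $V_t=Z_t^*\Sigma_t^{-1}Z_t$ and $g_t=\min(1,\gamma_t)$. We have $e^{\gamma_t}=1+a_t^*\Sigma_{t+1}^{-1}a_t$. With $\mu_t=-e^{-\gamma_t}\operatorname{Re}(a_t^*\Sigma_{t+1}^{-1}Z_t)$, the Sherman–Morrison formula gives
$$V_{t+1}-V_t\ge e^{\gamma_t}(\bar\zeta_t-\mu_t)^2-\bar\zeta_t^2\ge(1+g_t)(\bar\zeta_t-\mu_t)^2-\bar\zeta_t^2.$$
As $\cosh x\le e^{x^2/2}$, the average of $e^{-\alpha(V_{t+1}-V_t)}$ over the sign of $\bar\zeta_t$ is at most
$$e^{-\alpha g_t\bar\zeta_t^2-\alpha(1+g_t)\mu_t^2}\cosh\bigl(2\alpha(1+g_t)\mu_t\bar\zeta_t\bigr)\le e^{-\alpha g_t\bar\zeta_t^2}.$$
Now $V_0\ge0$ and $V_N\le\|Z_N\|_2^2$. Removing the conditioning,
$$\mathbb E\bigl[e^{-\alpha\|Z_N\|_2^2}\bigr]\le\prod_{t<N}\mathbb E\bigl[e^{-\alpha g_t\bar\zeta_t^2}\bigr]\le\exp\Bigl(-\frac{\alpha\kappa^2}8\sum_{t<N}g_t\Bigr).$$
Apply Markov's inequality and let $N\to\infty$. ∎

The second lemma is deterministic and needs some preparation. A *filter* is a power series $h$ modulo $z^n$. Let $T_hf\in\mathbb C^n$ be the vector of the first $n$ coefficients of $hf$, and regard $T_h$ as an operator on the Hardy space $H^2$ of the disc. We write $\|\cdot\|_2$ for Euclidean and $H^2$ norms, and $\|h\|$ for the Hilbert–Schmidt norm of $T_h$. For $u\in H^\infty$, we constantly use
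$$\|T_h(uf)\|_2\le\|u\|_\infty\|T_hf\|_2,\qquad\|uh\|\le\|u\|_\infty\|h\|.$$
If $s_i$ are the singular values of $T_h$, put
$$D(h)=\log\det(I+T_hT_h^*)=\sum_i\log(1+s_i^2).$$

All Blaschke products are finite, and $b_w(z)=(z-w)/(1-\bar wz)$. If $B$ has zeros $w_j$, the space $\mathcal K_B=H^2\ominus BH^2$ has the orthonormal basis
$$\varphi_j=\frac{\sqrt{1-|w_j|^2}}{1-\bar w_jz}\prod_{i<j}b_{w_i}.$$
Let $P_B$ be the projection onto $\mathcal K_B$. Then $P_Bf$ agrees with $f$ at the $w_j$. The map $f\mapsto P_B(uf)$ on $\mathcal K_B$ is triangular in this basis, with diagonal entries $u(w_j)$.

Let $\xi_B$ be the outer function with $|\xi_B|^2=1+\sum|\varphi_j|^2$ on the unit circle. Then $\|\xi_B\|_2^2=1+\deg B$, and $\|f/\xi_B\|_\infty\le\|f\|_2$ for $f\in\mathcal K_B$. Computing $\|h\|$ in the basis formed by the $\varphi_j$ and the $Bz^t$ gives
$$\|h\|^2\le\|Bh\|^2+(\deg B)\,\|T_h\xi_B\|_2^2. \tag{A.1}$$

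We use the theorem of Adamyan, Arov and Krein [2], [11, Chapter 4]: a Hankel operator with at most $r$ singular values above $s$ lies within $s$, in operator norm, of a Hankel operator of rank at most $r$. The kernel of the latter is $bH^2$ for a Blaschke product $b$ of degree at most $r$. Reversing the rows of $T_h$ makes it a Hankel operator. Consequently, if $T_h$ has $r$ singular values above $s$, some such $b$ satisfies $\|T_{bh}\|_{\rm op}\le s$.

Fix a real vector space $\mathcal H$ of filters of dimension at most $p$, and let $\Delta\ge8p$. Put
$$\mathcal S=\{h\in\mathcal H:D(h)\le\Delta\}.$$
For $h\in\mathcal S$ we have $\sum\min(1,s_i^2)\le2\Delta$. The singular values of $T_{bh}$ are at most those of $T_h$. So for $s\ge1$ there is a Blaschke product $b$ with
$$\deg b\le\#\{i:s_i>s\}\le2\Delta,\qquad\|bh\|\le s\sqrt{2\Delta}. \tag{A.2}$$
Choose a basis $(h_j)$ of $\mathcal H$ inside the compact set $\mathcal S$ which spans the largest volume. By Cramer's rule, elements of $\mathcal S$ have coordinates in $[-1,1]$. Let $B_0$ be $z$ times the product of the $b$'s given by (A.2) for the $h_j$, with $s=1$. Then
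$$1\le\deg B_0\le\Delta^2,\qquad\|B_0h\|\le\Delta^2\quad(h\in\mathcal S). \tag{A.3}$$

**Lemma A.2.** *Let $q\ge2$ be an integer with $2q^2p\le\Delta$. There is a Blaschke product $B$ of degree at most $2q^2p$ with the following property. For $K\ge\Delta$, let $\mathcal T$ be the set of $h\in\mathcal S$ for which some $u\in H^\infty$ satisfies*
$$\|u\|_\infty\le1,\qquad\|uh\|\le K,\qquad|u(w)|\ge1/K\ \text{ at every zero $w$ of }B. \tag{A.4}$$
*Then $\mathcal T$ can be split into at most $\exp(C\Delta/q+Cq^3p\log K)$ sets of diameter at most $1/K$, where $C$ is absolute.*

*Proof.* **Step 1: construction of $B$.** We use a greedy determinant argument, in the spirit of leverage-reducing reweighting [6]. Let $L$ run over $4,8,\ldots,L_*$, where $L_*$ is the first power of two with $L_*\ge\Delta$. For a Blaschke product $b$, let $\Gamma_b$ be the matrix of the form $\|bx\|^2$ in an orthonormal basis of $\mathcal H$, with eigenvalues $e^{-2t_i}\le1$. Put
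$$\Theta_L(b)=-\frac1{2L}\log\det(\Gamma_b+e^{-2L}I),\qquad\bar\Theta_L(b)=\sum_i\min(1,t_i/L).$$
Then $\bar\Theta_L-p/(2L)\le\Theta_L\le\bar\Theta_L$ and $0\le\bar\Theta_{2L}\le\bar\Theta_L\le p$.

Start from $B_{2L_*}=1$. To pass from $B_{2L}$ to $B_L$, keep multiplying by any $b$ which increases $\Theta_L$ by more than $(\deg b)/q^2$. This terminates, and
$$\deg B_L-\deg B_{2L}\le q^2\bigl(\bar\Theta_L(B_L)-\bar\Theta_{2L}(B_{2L})+p/(2L)\bigr).$$
The sum telescopes, so $B=B_4$ has degree at most $2q^2p$.

Suppose that $\|Bx\|\ge e^{-L/2}\|x\|$ and $\|bx\|\le e^{-L}\|x\|$ on a subspace $E'$ of $\mathcal H$. Replacing $B_L$ by $B_Lb$ decreases the form $\Gamma_{B_L}+e^{-2L}I$. On $E'$ it multiplies it by at most $2e^{-L}\le e^{-L/2}$, because $B_L$ divides $B$. So $\Theta_L$ increases by at least $(\dim E')/4$, and the stopping rule gives
$$\dim E'\le4(\deg b)/q^2. \tag{A.5}$$

**Step 2: directions in which $B$ is small.** From now on $L\ge L_0=C_1q\log K$, with $C_1$ a large absolute constant. Let $u$ satisfy (A.4), and let $U$ be the contraction $f\mapsto P_B(u^{2q}f)$ of $\mathcal K_B$. Let $\nu_L(u)$ be the number of its singular values which are at most $e^{-L/4}$. Since $|\det U|\ge K^{-2q\deg B}$,
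$$\sum_LL\,\nu_L(u)\le32q^3p\log K. \tag{A.6}$$
We claim that if $\|Bx\|\le e^{-L/2}\|x\|$ and $\|u^{2q}x\|\le e^{-L}\|x\|$ on a subspace $E''$ of $\mathcal H$, then
$$\dim E''\le2\nu_L(u). \tag{A.7}$$

Let $\lambda_x(f)$ be the coefficient of $z^{n-1}$ in $x\xi_Bf$. As a functional on $H^2$, it has norm $\|T_x\xi_B\|_2\le K\|x\|$. For a unit vector $x\in E''$, (A.1) shows that this norm is at least $1/K$. Since $\lambda_x(Bf)=\lambda_{Bx}(f)$, its restriction to $BH^2$ has norm at most $Ke^{-L/2}$. So its restriction to $\mathcal K_B$ has norm at least $1/(2K)$.

On the other hand, $Uf=u^{2q}f-Bf'$ with $\|f'\|_2\le\|f\|_2$, so $\lambda_x\circ U$ has norm at most $2Ke^{-L/2}$. Hence the transpose of $U$ has norm at most $4K^2e^{-L/2}\le e^{-L/4}$ on a real subspace of dimension $\dim E''$. This proves (A.7).

**Step 3: a small family of Blaschke products.** For $h\in\mathcal S$, let $r_L(h)=\#\{i:s_i>e^L\}$, so that
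$$\sum_LL\,r_L(h)\le\Delta. \tag{A.8}$$
Take $b$ from (A.2) with $s=e^L$. Write $b=b'b''$, where $b''$ collects the zeros $w$ with $|B_0(w)|\ge e^{-1/\Delta}$. For such $w$, the function
$$\frac{1-B_0/B_0(w)}{(1-\overline{B_0(w)}B_0)\,b_w}$$
is an inverse of $b_w$ modulo $B_0H^\infty$, with supremum norm $1/|B_0(w)|$. So $b''$ has an inverse modulo $B_0H^\infty$ of norm at most $e^2$. By (A.2) and (A.3), $\|b'h\|\le K^Ce^L$.

Up to a unimodular constant, every factor of $b'$ is $b_\zeta\circ b_w$, where $w$ is a zero of $B_0$ and $|\zeta|\le\exp(-\Delta^{-3})$. On this disc, $\zeta\mapsto b_\zeta$ is $C\Delta^3$-Lipschitz in supremum norm. Thus, for $\eta\le1$, the products $b'$ of degree at most $r$ split into at most $(K/\eta)^{Cr}$ sets of diameter at most $\eta$. We now write $b$ for $b'$.

**Step 4: chaining.** Attach to each $h\in\mathcal T$ one function $u$ satisfying (A.4). First split $\mathcal T$ according to the sequence $(r_L(h),\nu_L(u))_{L\ge L_0}$. Put $\Delta'=\Delta+32q^3p\log K$. By (A.6) and (A.8), the number of sequences is at most
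$$e^{\Delta'/L_0}\prod_{L\ge L_0}(1-e^{-L/L_0})^{-2}\le Ce^{\Delta'/q}.$$
Each piece has diameter at most $e^{8L_*}$. We show how to split a piece of diameter at most $e^{8L}$ into pieces of diameter at most $e^{4L}$.

Put $\eta=e^{-8L/q}/12$. Split the piece so that the products $b$ of Step 3 are within $\eta$ of one another, and in each part let $b_1$ be one of them. The space $H^\infty/b_1H^\infty$ has complex dimension at most $r_L$. Split again so that the functions $u$ are at distance less than $\eta$ in this quotient, and let $u_1$ be one of them. This produces at most $\exp(CLr_L/q)$ classes.

Fix a class and let $f\in\{b_1,u_1\}$. For each $h$ in the class, there is $f_h\in H^\infty$ with
$$\|f-f_h\|_\infty\le4\eta,\qquad\|f_hh\|\le K^Ce^L.$$
For $f=b_1$, take $f_h=b$. For $f=u_1$, choose $\chi$ with $\|u_1-u-b_1\chi\|_\infty\le\eta$, so that $\|\chi\|_\infty\le3$, and take $f_h=u+b\chi$.

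Let $x=h-h'$, with $h,h'$ in the class. Then $\|f_hf_{h'}x\|\le K^Ce^L$ and $\|f^2-f_hf_{h'}\|_\infty\le12\eta$. Since filters commute,
$$\|f^{2i+2}x\|\le K^Ce^L+e^{-8L/q}\|f^{2i}x\|\qquad(i\ge0).$$
Iterating $q$ times yields
$$\|b_1^{2q}x\|^2+\|u_1^{2q}x\|^2\le e^{4L}.$$
The left-hand side is a quadratic form on $\mathcal H$. Let $E$ be the span of its eigenvectors with eigenvalue at most $e^{-2L}$. Every difference $x$ lies within $e^{3L}$ of $E$. So the class splits into at most $e^{6L\dim E}$ pieces of diameter at most $e^{4L}$.

Diagonalize $\|Bx\|^2$ on $E$ and separate the eigenvalues at $e^{-L}$. Then (A.5), applied to $b_1^{2q}$, and (A.7) give
$$\dim E\le8r_L/q+2\nu_L.$$
By (A.6) and (A.8), all the scales together produce at most $\exp(C\Delta/q+Cq^3p\log K)$ pieces, each of diameter at most $e^{8L_0}$. Finally, as $\dim\mathcal H\le p$, each of them splits into at most $K^{Cqp}$ sets of diameter at most $1/K$. ∎

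## Appendix B. Proofs of the main results

Write $\varepsilon(z)=\sum_{t\ge0}\varepsilon_tz^t$. A Hilbert–Schmidt operator $T$ on $H^2$ acts on $\varepsilon$ term by term, and $\mathbb E\|T\varepsilon\|_2^2\le\|T\|_{\rm HS}^2$. Let $B'$ be a Blaschke multiple of $B_0$ of degree at most $2\Delta^2$. Apply Markov's inequality, using an orthonormal basis of $\mathcal H$ and the basis $(h_j)$. With probability at least $1-3\delta$, for all $x\in\mathcal H$ and $h\in\mathcal S$,
$$\|T_x\varepsilon\|_2\le(\Delta/\delta)\|x\|,\qquad\|P_{B'}\varepsilon\|_2\le(\Delta/\delta)^4,\qquad\|T_h(\varepsilon-P_{B'}\varepsilon)\|_2\le(\Delta/\delta)^4. \tag{B.1}$$

For a filter $h$, put $\gamma_t(h)=D(z^th)-D(z^{t+1}h)$. Lemma A.1 with $a_t=T_hz^t$ gives
$$\mathbb P(\|T_h\varepsilon\|_2\le2)\le2\exp\Bigl(-c_0\sum_t\min(1,\gamma_t(h))\Bigr). \tag{B.2}$$
The Schur complement formula shows that
$$e^{\gamma_t(h)}=\min\bigl\{\|f\|_2^2+\|T_{z^th}f\|_2^2:f\in H^2,\ f(0)=1\bigr\}. \tag{B.3}$$
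In particular, $\gamma_t(h)$ is nonincreasing in $t$.

Lemma A.1 also applies to $a_t=\lambda\sqrt{1-|w|^2}\,w^t$, with $\lambda\ge1$ and $1/2\le|w|<1$. Here $\gamma_t\le2$ and $\sum\gamma_t=\log(1+\lambda^2)$, so
$$\mathbb P\bigl(\sqrt{1-|w|^2}\,|\varepsilon(w)|\le2/\lambda\bigr)\le2\lambda^{-c_0}. \tag{B.4}$$

Call a filter $h$ *$A$-regular* if some $f\in H^2$ satisfies
$$\|f\|_2^2+\|T_hf\|_2^2\le e^{2A},\qquad|f(w)|\ge1\ \text{ for }|w|\le1/2. \tag{B.5}$$
By (B.3), this implies $\gamma_t(h)\le2A$ for all $t$.

**Proposition B.1.** *Let $\mathcal H$ be a real vector space of filters of dimension at most $p$, and let $A\ge2$. Put $\Delta=C_2A^4p\,(A+\log(p/\delta))$, with $C_2$ large enough depending on $\kappa$. There is a nonrandom set $\mathcal N\subset\mathcal S$ with at most $e^\Delta$ elements such that the following holds with probability at least $1-5\delta$. Every $A$-regular $h\in\mathcal H$ with $\|T_h\varepsilon\|_2\le1$ belongs to $\mathcal S$ and lies within distance $1$ of $\mathcal N$.*

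*Proof.* Let $q=\lceil C_3A\rceil$ and take $B$ from Lemma A.2. Put $B'=BB_0$ and $K_0=e^A\Delta/\delta$. By (B.4), with probability at least $1-4\delta$, both (B.1) and
$$\sqrt{1-|w|^2}\,|\varepsilon(w)|\ge K_0^{-C}\quad\text{at every zero $w$ of $B$ with }|w|\ge1/2$$
hold. We work on this event.

Let $h\in\mathcal S$ be $A$-regular with $\|T_h\varepsilon\|_2\le1$. We first show that $h\in\mathcal T$. With $f$ as in (B.5) and $\lambda\in[0,1]$, put $F=P_{B'}(\varepsilon+\lambda f)$. By (B.1) and (A.3), both $\|F\|_2$ and $\|T_hF\|_2$ are at most $K_1=K_0^C$.

For complex $x,y$ and $s\le1/2$, the set of $\lambda\in[0,1]$ with $|x+\lambda y|<s\max(|x|,|y|)$ has length at most $4s$. So we can choose $\lambda$ such that $\sqrt{1-|w|^2}\,|F(w)|\ge K_0^{-C}$ at all zeros of $B$.

Put $u=F/(K_1\xi_{B'})$. Then $\|u\|_\infty\le1$. Since $\sqrt{1-|w|^2}\,|\xi_{B'}(w)|\le\|\xi_{B'}\|_2$, we have $|u(w)|\ge K_0^{-C}$ at the zeros of $B$. By (A.1),
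$$\|uh\|^2\le\|B_0h\|^2+\deg B'.$$
Therefore $h\in\mathcal T$, for $K=K_0^C$.

Choose $C_3$ large, and then $C_2$ large. Since $\log K\le C(\log C_2)(A+\log(p/\delta))$, Lemma A.2 splits $\mathcal T$ into at most $\exp(c_0\Delta/(4A))$ pieces. Form $\mathcal N$ by taking one point from each.

It remains to exclude an $A$-regular $h$ with $\|T_h\varepsilon\|_2\le1$ and $D(h)>\Delta$. Multiplying $h$ by a constant in $(0,1)$, we may assume that $D(h)=\Delta$, and then $h\in\mathcal T$. In every piece which contains an $A$-regular filter $g$ with $D(g)=\Delta$, fix one in advance. The representative of the piece of $h$ satisfies $\|T_g\varepsilon\|_2\le2$, by (B.1). For a fixed representative, (B.2) bounds the probability of this by $2\exp(-c_0\Delta/(2A))$. The union bound gives at most $2\exp(-c_0\Delta/(4A))\le\delta$. ∎

**Proof of Theorem 2.1.** Let $\mathcal H$ be the space of the filters $\sum_j(v^T\psi_j)z^j$, so that $T_h\varepsilon=(v^TX_t)_{0\le t<n}$. Put
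$$\mathcal U=\{h\in\mathcal H:\|T_h\varepsilon\|_2\le1\},\qquad\Lambda=\log(n/\delta),\qquad\bar\varepsilon=\sum_{t<n}\varepsilon_tz^t.$$
It suffices to obtain a failure probability $C\delta$. Note that $\|\bar\varepsilon\|_\infty\le n/\delta$ with probability at least $1-\delta$.

**Step 1: a rough bound on $\mathcal U$.** Choose an integer $\ell\le C\log(p/\delta)$ with $2p(p+1)e^{-c_0\ell}<\delta$. By monotonicity, $\sum_t\min(1,\gamma_t(g))\ge\min(\ell,D(z^\ell g))$ for every filter $g$. Normalizing $\|z^\ell g\|$ to be $e^\ell$, we deduce from (B.2) that
$$\mathbb P\bigl(\|g\bar\varepsilon\|<e^{-\ell}\|z^\ell g\|\bigr)\le2e^{-c_0\ell}. \tag{B.6}$$
Put $H=p\sqrt n\,(n/\delta)^pe^{p\ell}$. We claim that with probability at least $1-2\delta$,
$$\|z^{p\ell}h\|\le H\qquad\text{for all }h\in\mathcal U. \tag{B.7}$$

Otherwise, with probability more than $\delta$, we have $\|\bar\varepsilon\|_\infty\le n/\delta$ and some $h\in\mathcal U$ violates (B.7). This $h$ can be chosen measurably from a countable dense set. Draw $p+1$ independent copies $(f_i,g_i)$ of $(\bar\varepsilon,h)$, conditioned on this event. The conditioning multiplies the bound (B.6) by at most $1/\delta$. For each $i$, apply it $p$ times, multiplying $g_i$ successively by the $f_j$ with $j\ne i$. With positive probability,
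$$\Bigl\|g_i\prod_{j\ne i}f_j\Bigr\|\ge e^{-p\ell}\|z^{p\ell}g_i\|>p\sqrt n\,(n/\delta)^p\qquad\text{for all }i.$$
However, the $g_i$ are linearly dependent, so one of them equals $\sum_{j\ne i}\lambda_jg_j$ with $|\lambda_j|\le1$. Since $\|f_jg_j\|\le\sqrt n$, the left-hand side for this $i$ is at most $p\sqrt n\,(n/\delta)^{p-1}$. This contradiction proves (B.7).

**Step 2: a delay makes the filters regular.** By the Paley–Zygmund inequality, $\mathbb P(|\varepsilon_t|\ge\kappa/2)\ge\kappa^2/4$. So with probability at least $1-\delta$, some $t<\ell$ has $|\varepsilon_t|\ge\kappa/2$. The polynomial $F=\delta\bar\varepsilon/n$ is bounded by $1$ on the disc. By Cauchy's estimate, $|F(z_0)|\ge e^{-C\Lambda}$ for some $|z_0|=1/2$.

Write $F=bf$, where the Blaschke product $b$ collects the zeros in $|z|\le3/4$. Each factor of $b$ has modulus at most $10/11$ at $z_0$, so $\deg b\le C\Lambda$. Moreover $\|f\|_\infty\le1$, and Harnack's inequality gives $|f|\ge e^{-C\Lambda}$ on $|z|\le1/2$.

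The basis functions of $\mathcal K_b$ are bounded by $16^{\deg b}$ on $|z|\le7/6$. Hence $\|P_bz^m\|_\infty\le e^{C\Lambda}(6/7)^m$, which is at most $1/H$ for some $m\le Cp\Lambda$. Write $z^m=b\chi+P_bz^m$, with $\|\chi\|_\infty\le2$. Then $z^mf=\chi F+fP_bz^m$. With $k_1=p\ell+m$, we obtain from (B.7)
$$\|T_{z^{k_1}h}f\|_2\le3\qquad(h\in\mathcal U).$$
Thus $z^{k_1}h$ is $C\Lambda$-regular for every $h\in\mathcal U$. The integer $k_1\le Cp\Lambda$ can be taken nonrandom.

**Step 3: improving the regularity.** Proposition B.1, applied to $z^{k_1}\mathcal H$, gives $D(z^{k_1}h)\le Cp\Lambda^5$ on $\mathcal U$. Put $k=\lfloor n/2\rfloor$. By monotonicity and our assumption on $n$,
$$\gamma_k(h)\le\frac{Cp\Lambda^5}{k-k_1}\le\frac12.$$
The minimizer $f$ in (B.3) for $t=k$ then has $\|f-1\|_2\le1$. So $|f|\ge1-1/\sqrt3\ge2/5$ on $|z|\le1/2$, and the function $5f/2$ shows that $z^kh$ is $2$-regular.

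Apply Proposition B.1 again, to $z^k\mathcal H$ with $A=2$. Now $\Delta\le Cp\log(p/\delta)$. With probability at least $1-C\delta$, all of $z^k\mathcal U$ lies within distance $1$ of a nonrandom set $\mathcal N$ of at most $e^\Delta$ filters $g$, each with $D(g)\le\Delta$.

**Step 4: covering $\mathcal U$ on two time intervals.** Write $\varepsilon=\varepsilon^-+z^k\varepsilon^+$, where $\deg\varepsilon^-<k$. Consider the Euclidean seminorms on $\mathcal H$
$$N_1(h)=\|z^kh\|,\qquad N_2(h)=\bigl(\|T_h\varepsilon^-\|_2^2+\|z^kh\|^2\bigr)^{1/2}.$$
We claim that there are sets $\mathcal N_1,\mathcal N_2\subset\mathcal H$, each with at most $(p/\delta)^{Cp}$ elements, such that $\mathcal N_1$ is nonrandom, $\mathcal N_2$ depends only on $\varepsilon^-$, and with probability at least $1-C\delta$,
$$\min_{g\in\mathcal N_i}N_i(h-g)\le\sqrt{\delta/(3p)}\qquad(h\in\mathcal U,\ i=1,2). \tag{B.8}$$
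Since $\dim\mathcal H\le p$, it is enough to reach the radius $(p/\delta)^C$ and then subdivide. For $i=1$, this is Step 3.

For $i=2$, let $h\in\mathcal U$ and let $g\in\mathcal N$ be within $1$ of $z^kh$. We have
$$T_h\varepsilon^-=T_h\varepsilon-T_{z^kh-g}\varepsilon^+-T_g\varepsilon^+.$$
Apply (B.1) to the space $z^k\mathcal H$ and the noise $\varepsilon^+$. For $K=(p/\delta)^C$, it shows that $T_h\varepsilon^-$ lies within $K$ of the ellipsoid $\{T_gf:\|f\|_2\le K\}$. If $s_i$ are the singular values of $T_g$, this ellipsoid is covered by $\prod_{s_i>1}(3s_i)^2\le e^{4\Delta}$ balls of radius $2K$. So the pairs $(T_h\varepsilon^-,z^kh)$ lie in $e^{5\Delta}$ nonrandom balls of radius $4K$. Taking their preimages in $\mathcal H$ proves the claim.

**Step 5: conclusion.** Let $I_1=\{1,\ldots,k\}$ and $I_2=\{k+1,\ldots,n\}$. For $h\in\mathcal H$ and $(y_t)=T_h\varepsilon$, put
$$M^{(i)}(h)=\sum_{t\in I_i}y_{t-1}\varepsilon_t,\qquad S^{(i)}(h)=\sum_{t\in I_i}y_{t-1}^2(\varepsilon_t^2+1).$$
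For $i=2$ we argue conditionally on $\varepsilon^-$. In both cases, the expectation of $M^{(i)}(h)^2+S^{(i)}(h)$ is at most $3N_i(h)^2$; for $i=1$ this uses $2k\le n$. Summing over an orthonormal basis, we find that with probability at least $1-\delta$,
$$M^{(i)}(h)^2+S^{(i)}(h)\le(3p/\delta)N_i(h)^2\qquad(h\in\mathcal H). \tag{B.9}$$
By (1.3) and a union bound, with probability at least $1-\delta$, every $g\in\mathcal N_i$ with $S^{(i)}(g)\le4$ satisfies $|M^{(i)}(g)|\le C\sqrt{p\log(p/\delta)}$.

Now let $S^{(1)}(h)+S^{(2)}(h)\le1$. Then $h\in\mathcal U$. By (B.9), the point $g$ given by (B.8) has $S^{(i)}(g)\le4$ and $|M^{(i)}(h-g)|\le1$. Consequently,
$$|M^{(1)}(h)+M^{(2)}(h)|\le C\sqrt{p\log(p/\delta)}.$$
As $G_n\le\kappa^{-2}\langle M\rangle_n$, inequality (2.1) follows by homogeneity. ∎

**Proof of Theorem 2.2.** Only Step 5 changes. Take $S^{(i)}(h)=\sum_{t\in I_i}y_{t-1}^2$. The sub-Gaussian assumption gives $\mathbb E[\exp(\lambda M^{(i)}(g)-\lambda^2S^{(i)}(g)/2)]\le1$, conditionally on $\varepsilon^-$ when $i=2$. Hence
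$$\mathbb P\bigl(|M^{(i)}(g)|\ge x,\ S^{(i)}(g)\le4\bigr)\le2e^{-x^2/8},$$
and we use this in place of (1.3). ∎

**Proof of Theorem 2.3.** We may assume that $\mathbb E[\varepsilon_t^2]=1$. Put
$$\eta=64\delta,\qquad\lambda=\frac p{12}\log(1/\eta),\qquad w=1-\lambda/n,\qquad h_j=(w-z)^{-j}.$$
For $\delta_0$ small, $\eta\le1/4$ and $\lambda\ge8$. Take $h_1,\ldots,h_p$ as the filters. For a real filter $h$ and $(y_t)=T_h\varepsilon$, write $M(h)=\sum_{t=1}^ny_{t-1}\varepsilon_t$ and $G(h)=\sum_{t=1}^ny_{t-1}^2$. All limits are taken as $n\to\infty$.

Let $F=\sum_{t\le n}\varepsilon_tz^t$. By the central limit theorem, the probability that $F$ has opposite signs at $w$ and $w+\eta\lambda/n$ tends to $\vartheta/\pi$, where $\vartheta$ is the angle between $e^{-t}$ and $e^{-(1-\eta)t}$ in $L^2[0,\lambda]$. We have
$$\sin^2\vartheta\ge\min_a\int_0^1e^{-2t}(e^{\eta t}-a)^2\,dt\ge\frac{\eta^2}{12e^2},$$
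so $\vartheta/\pi\ge2\delta$.

On this event, let $\zeta$ be a zero of $F$ between the two points, and put $h=(1-\zeta^2)/(z-\zeta)$. The function $1-zh=\zeta(\zeta z-1)/(z-\zeta)$ has modulus $\zeta$ on the unit circle, and $(1-zh)F$ is a polynomial of degree at most $n$. Hence
$$2M(h)-G(h)=\|F\|_2^2-\|(1-zh)F\|_2^2=(1-\zeta^2)\|F\|_2^2\ge\lambda, \tag{B.10}$$
outside an event of probability $o(1)$, by the law of large numbers.

We next approximate $h$ by our filters. We have $h=\sum_{j\ge1}c_jh_j$ with $|c_j|\le2\eta^{j-1}(\lambda/n)^j$. For large $n$, Parseval's identity on the circle of radius $\rho=1-2\lambda/n$ gives
$$\mathbb E[M(h_j)^2]=\mathbb E[G(h_j)]\le\frac{n\rho^{-2n}(n/\lambda)^{2j-2}}{w^2-\rho^2}\le e^{6\lambda}(n/\lambda)^{2j}.$$
Let $h'=\sum_{j\le p}c_jh_j$. Then $|M(h-h')|+G(h-h')^{1/2}$ is dominated by a random variable of $L^2$ norm at most $6e^{3\lambda}\eta^p$. So it is at most $1$ outside an event of probability $36\eta^{3/2}\le\delta/2$. In that case $G(h')\le2G(h)+2$, and (B.10) yields
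$$2M(h')\ge\lambda-3+G(h')/2.$$

Finally, Abel summation and Doob's inequality show that the largest entry of $T_{h_j}\varepsilon$ is $O(n^{j-1/2})$ in probability. After truncating these entries, the weak law of large numbers for uniformly integrable martingale differences gives $n^{-i-j}([M]_n-G_n)_{ij}\to0$ in probability. So, for $v=(c_1,\ldots,c_p)^T$, the quantity $S=v^T([M]_n+\langle M\rangle_n)v$ is at most $2G(h')+1$ outside an event of probability $o(1)$. Therefore
$$2M(h')\ge\lambda-4+S/4\ge\sqrt{(\lambda-4)S}.$$
Thus $R_n\ge(\lambda-4)/4\ge\lambda/8$ with probability at least $3\delta/2-o(1)$, which proves the theorem. ∎
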